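# INFERENCE OF REGULAR LANGUAGES FROM $k$ NEGATIVE DATA: THE EXACT EXPONENT FOR THE LENGTH OF POSITIVE DATA

Claude

*Autonomous unpublished manuscript*

Keywords: Formal languages, finite automata, identification in the limit, negative data, characteristic samples

## 1. Introduction

Gold [6] showed that the regular languages cannot be identified in the limit from positive facts alone, and Angluin [1] characterized the indexed families that can. Motoki [13] added an *advisor*, who selects negative facts that are sure to appear among the data. He extended Angluin's characterization, gave a family for which one such fact is enough, and suggested that advice of this kind might make inference practical. Baliga, Case and Jain [3] studied bounded amounts of negative advice for classes of recursively enumerable languages (see [8] for a survey). Other work supplements the positive facts with a bound on the number of states [2] or with annotations [5].

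We ask how much a given number of negative facts is worth when the unknown language is regular. A classical measure of the difficulty of this task is the length of the strings that have to be seen. Trakhtenbrot and Barzdin [17] reconstruct an $n$-state automaton from all positive and all negative facts of length less than $2n$. Gold [7] and Oncina and García [14] use only polynomially many facts of each kind. Suppose instead that the advisor may select just $k$ negative facts, however large $n$ is. Up to what length must the machine have seen the positive facts before its guess is sure to be correct?

In this paper, we determine the exponent of that length for every $k$, over any alphabet with at least two symbols. It is an algebraic number $\alpha_k$, defined by a finite bin packing problem. Length $n^{\alpha_k}+n+2$ is sufficient, with an advisor and a machine that both run in polynomial time. Length $O(n^\alpha)$ with $\alpha<\alpha_k$ is insufficient for any advisor and any machine. For one negative fact the exponent is the golden ratio, and

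$$\alpha_1=1.618\ldots,\qquad \alpha_2=1.380\ldots,\qquad \alpha_3=1.278\ldots,\qquad \alpha_k=1+\frac{1+o(1)}{k}.$$

We also show that length $O(n)$ takes $\Theta(\log n)$ negative facts in the worst case. These results concern the length of the positive facts and not their number, which may be exponential in $n$. The running time of the machine is measured in the size of the data received.

Some ingredients come from earlier work. Lemma 2.3 is a case of the non-clashing condition of [9]. One step of the upper bound is a quantitative form of the chain of critical languages of Kleinberg and Mullainathan [10] (see also [11, Corollary 5.1]). The lower bound combines sharing by polynomial evaluation [16] with the sphere argument of Behrend [4], applied to rearrangements of a digit string as in Salem and Spencer [15].

## 2. Preliminaries

Section 2.1 collects standard facts about automata. Section 2.2 recalls inference with an advisor and adds a length bound to it.

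### 2.1. Regular languages

Fix a finite alphabet $\Sigma$, and write $\varepsilon$ for the empty string. Automata are deterministic and complete. For a regular language $L$, let $\|L\|$ be the number of states of its minimal automaton, which we always write in a canonical form.

**Lemma 2.1.** *Let $K$ and $L$ be regular languages.*

(a) [12] *If $K\ne L$, they differ on a string shorter than $\|K\|+\|L\|$. Any two states of the minimal automaton of $K$ are distinguished by a string shorter than $\|K\|$.*

(b) *We have $\|K\cap L\|\le\|K\|\,\|L\|$. If $K\not\subseteq L$, then $K-L$ contains a string shorter than $\|K\|\,\|L\|$.*

(c) [17] *Given $m$ in unary, and a set $P$ as a list or an automaton, one can compute in polynomial time an automaton $H(P,m)$ with the following property. If $\|K\|=m$ and $K$ agrees with $P$ on all strings shorter than $2m$, then $H(P,m)$ is the minimal automaton of $K$.*

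[Part (b) is the product construction. For (c), write $u\sim v$ if $uw\in P\Leftrightarrow vw\in P$ for all $w$ shorter than $m$. If such a $K$ exists, then on strings of length at most $m$ this relation means that $u$ and $v$ reach the same state. So a breadth-first search from $\varepsilon$, stopped if it finds more than $m$ classes, recovers the automaton.]

### 2.2. Inference from short positive data and an advisor

The minimal automata of the nonempty regular languages can be listed effectively, so these languages form an indexed family. From now on the unknown language belongs to this family. A *fact about $L$* is a pair $(w,1)$ with $w\in L$ or a pair $(w,0)$ with $w\notin L$. An *advisor* assigns to each $L$ a set $A(L)\subseteq\Sigma^*-L$.

In Motoki's model, a machine must converge to $L$ on every infinite sequence of facts about $L$ that includes $L\times\{1\}$ and $A(L)\times\{0\}$. Further negative facts may occur, and the machine is not told which ones the advisor selected. For our family, his characterization reads as follows.

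**Theorem 2.2** [13]. *Such a machine exists if and only if there are finite sets $T_K\subseteq K$, enumerable uniformly in $K$, such that $T_K\subseteq L\subsetneq K$ implies $A(L)\cap K\neq\emptyset$.*

A *length bound* is a nondecreasing function $f$ from the positive integers to the nonnegative reals. Given $f$, put

$$T(L)=\{w\in L : |w|\le f(\|L\|)\}.$$

A machine $M$ maps finite sequences of facts to automata. We say that $M$ *infers the regular languages with advisor $A$ within length $f$* if the following holds for every $L$: on every finite sequence of facts about $L$ that includes $T(L)\times\{1\}$ and $A(L)\times\{0\}$, the output of $M$ is the minimal automaton of $L$. Such a machine also succeeds in Motoki's sense. It is given no bound on $\|L\|$.

**Lemma 2.3.** *Suppose that some machine, not necessarily computable, infers the regular languages with advisor $A$ within length $f$. If $T(K)\subseteq L\subsetneq K$, then $A(L)$ contains a string of $K-L$.*

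**Proof.** Otherwise, list $T(K)\cup T(L)$ as positive facts and $A(K)\cup A(L)$ as negative facts. These are facts about both languages, so the machine would have to output both minimal automata. □

All advisors below select finite sets. Our lower bounds use only the conclusion of Lemma 2.3, so they also apply to the length of the strings in the sets $T_K$ of Theorem 2.2.

## 3. The worth of $k$ negative data

Let $\alpha>1$ and $\theta=1/\alpha$. The *items* for $\alpha$ are the finitely many numbers

$$\theta^t\qquad\text{with } t\ge2 \text{ an integer and } \theta^t>1-\theta .$$

Let $\kappa(\alpha)$ be one plus the least number of bins of capacity 1 into which the items can be packed. Define

$$\alpha_k=\min\{\alpha>1:\kappa(\alpha)\le k\}.$$

[The function $\kappa$ is nonincreasing, equals 1 for large $\alpha$, and tends to infinity as $\alpha\to1$. It is constant immediately to the right of each point, since being an item and overfilling a bin are strict inequalities. So the minimum exists. At $\alpha_k$, either $\theta^t=1-\theta$ for some $t$ or some items sum to 1; hence $\alpha_k$ is algebraic.]

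**Theorem 3.1.** *Fix $k\ge1$.*

(a) *There are an advisor $A$ with $|A(L)|\le k$ for all $L$ and a machine that infers the regular languages with $A$ within length $n^{\alpha_k}+n+2$. The machine runs in time polynomial in the size of its input. The set $A(L)$ is computable in polynomial time from an automaton for $L$, and its strings are shorter than $2\|L\|$.*

(b) *Let $|\Sigma|\ge2$ and $f(n)=O(n^\alpha)$ with $\alpha<\alpha_k$. If $|A(L)|\le k$ for all $L$, then no machine infers the regular languages with $A$ within length $f$.*

**Theorem 3.2.** (a) *There are an advisor with $|A(L)|\le\log_2\|L\|$ and a machine that infers the regular languages with it within length $3n$. Both run in polynomial time.*

(b) *Let $|\Sigma|\ge2$ and $f(n)=O(n)$. There is $\delta>0$ such that, if a machine infers the regular languages with an advisor $A$ within length $f$, then $|A(L)|\ge\delta\log_2\|L\|$ for infinitely many $L$.*

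We prove the parts (a) in section 4 and the parts (b) in section 5. First we evaluate the exponents.

**Example 3.3.** There are no items exactly when $\theta^2\le1-\theta$. Thus $\alpha_1$ is the golden ratio $\varphi=(1+\sqrt5)/2$.

At the root $1.380\ldots$ of $\alpha^4=\alpha^3+1$, the items are $\theta^2$ and $\theta^3$, and they fit in one bin. For smaller $\alpha$, the number $\theta^4$ is also an item, and $\theta^2+\theta^3+\theta^4>1$. So this root is $\alpha_2$.

At the root $1.278\ldots$ of $\alpha^6=\alpha^3+\alpha+1$, the items are $\theta^2,\ldots,\theta^6$. They fit in the two bins $\{\theta^2,\theta^4\}$ and $\{\theta^3,\theta^5,\theta^6\}$, of which the second is exactly full. For smaller $\alpha$, the only three of these items that might share a bin are $\theta^4,\theta^5,\theta^6$, and the other two have sum greater than 1. So this root is $\alpha_3$.

**Proposition 3.4.** *As $k\to\infty$, we have $\alpha_k=1+(1+o(1))/k$.*

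**Proof.** It suffices to show that $(\alpha-1)\kappa(\alpha)\to1$ as $\alpha\to1$. The items sum to at least $\theta^2/(1-\theta)-1$, which gives the lower estimate.

For the upper estimate, fix an integer $m\geq 2$ and put $Q=m^2$. For $m<j\le Q$, the number of items in the interval $((j-1)/Q,\ j/Q]$ is at most

$$1+\frac{\ln(j/(j-1))}{\ln\alpha}\le1+\frac{1+1/m}{j\ln\alpha}.$$

Let $g$ be the least multiple of $Q!$ that is at least $Q+(1+1/m)/\ln\alpha$. Take $g$ bins, and assign each permutation of $Q$ points to equally many of them. Divide each bin into slots, with one slot of size $j/Q$ for each $j$-cycle of its permutation. A permutation has $1/j$ cycles of length $j$ on average, so there are $g/j$ slots of size $j/Q$. These hold all items larger than $1/m$.

The remaining items sum to at most $1/(m(1-\theta))$, so they fit in $1+2/(m(1-\theta))$ bins. Hence $\limsup(\alpha-1)\kappa(\alpha)\le1+3/m$, and $m$ was arbitrary. □

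## 4. Construction of the advisor and the machine

In this section, $f$ is an integer-valued length bound with $f(n)\ge2n$ that is polynomially bounded and computable in time polynomial in $n$. Call $K$ a *rival* of $L$ if

$$\|K\|<\|L\|,\qquad T(K)\subseteq L,\qquad T(L)\subseteq K .$$

A rival $K$ agrees with $L$ on all strings of length at most $f(\|K\|)$.

**Lemma 4.1.** *Suppose that, for every $L$, the set $A(L)$ meets every rival of $L$. Then a polynomial-time machine infers the regular languages with $A$ within length $f$.*

**Proof.** Let $P$ and $N$ be the sets of positive and negative strings received, and let $p$ be the total length of the strings in $P$. For $m=1,\ldots,p+2$, the machine computes the language $K$ of $H(P,m)$ and tests whether

$$\|K\|=m,\qquad T(K)\subseteq P\subseteq K,\qquad K\cap N=\emptyset .$$

It outputs the minimal automaton of the first $K$ that passes, or a fixed automaton if none does. [Once $P\subseteq K$ is known, the inclusion $T(K)\subseteq P$ can be tested in polynomial time by counting accepted strings of each length.]

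Suppose that the data are facts about $L$, with $T(L)\subseteq P$ and $A(L)\subseteq N$. Put $n=\|L\|$. Every state of the minimal automaton of $L$, except possibly a dead state, is reached by a prefix of a string of $L$ shorter than $2n$. Hence $n\le p+2$. By Lemma 2.1(c), $L$ is found and passes at $m=n$. A language passing earlier would be a rival of $L$ disjoint from $A(L)$, which is impossible. □

**Lemma 4.2.** *Let $n_0=n=\|L\|$, and let $K_1,K_2,\ldots$ be the rivals of $L$, with sizes $n_1\ge n_2\ge\cdots$.*

(a) *We have $n_{t-1}>f(n_t)-n_t$ for every $t\geq 1$.*

(b) *If $J$ is a nonempty set of indices with $\prod_{t\in J}n_t<n$, then some string shorter than $2n$ lies outside $L$ and in every $K_t$ with $t\in J$.*

*The rivals, and the string in (b) for a given $J$, can be computed in polynomial time from an automaton for $L$.*

**Proof.** Put $K_0=L$. The distinct languages $K_{t-1}$ and $K_t$ both agree with $L$ up to length $f(n_t)$. So Lemma 2.1(a) gives $f(n_t)<n_{t-1}+n_t$, which is (a).

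For (b), the language $K=\bigcap_{t\in J}K_t$ has fewer than $n$ states. It therefore differs from $L$ on a string $w$ shorter than $2n$. Since $T(L)\subseteq K$, we have $w\in K-L$.

A rival with $m$ states must be the language of $H(L,m)$. Testing these candidates for $m<n$, and finding $w$, are shortest-path computations in product automata of polynomial size. □

**Proof of Theorem 3.1(a).** Put $\alpha=\alpha_k$ and $\theta=1/\alpha$. By numerical approximation, choose a polynomial-time computable integer $f(n)$ between $n^\alpha+n$ and $n^\alpha+n+2$. This function is nondecreasing, since $n^\alpha+n$ grows by at least 2 at each step. Lemma 4.2(a) gives $n_t<n_{t-1}^{\theta}$, and hence

$$n_t<n^{\theta^t},\qquad n_t\le n_1^{\theta^{t-1}}. \tag{1}$$

If $L$ has no rival, let $A(L)$ be empty. Otherwise the advisor first selects a string of $K_1-L$, using Lemma 4.2(b) with $J=\{1\}$.

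We claim that $K_1\subseteq K_t$ whenever $t\ge2$ and $\theta^t\le1-\theta$. For such $t$ we have $\theta^{t-1}\le\alpha-1$, so (1) gives $n_1n_t\le n_1^\alpha\le f(n_1)$. If the claim failed, Lemma 2.1(b) would give a string $w\in T(K_1)-K_t$. Then $w\in L$ and $|w|\le f(n)$, so $w\in T(L)\subseteq K_t$, a contradiction. Thus the first string meets all these rivals.

For every other rival $K_t$ with $t\geq 2$, the number $\theta^t$ is an item. Fix, independently of $L$, a packing of the items into at most $k-1$ bins. If the rivals belonging to one bin form a nonempty set, the product of their sizes is less than $n$ by (1). Lemma 4.2(b) supplies one string that meets them all. So at most $k$ strings meet every rival, and Lemma 4.1 applies. □

**Proof of Theorem 3.2(a).** For $f(n)=3n$, Lemma 4.2(a) gives $n_{t-1}>2n_t$. So there are at most $\log_2n$ rivals. Select one string for each by Lemma 4.2(b), and apply Lemma 4.1. □

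## 5. Necessity of long positive data

By Lemma 2.3, we need a language $L$ with several proper supersets that differ from $L$ only on long strings, and that cannot all be met by a few strings outside $L$. Section 5.1 treats $k=1$ directly. The rest of the section treats the general case.

### 5.1. One negative fact

For $k=1$, the upper bound is tight up to a constant factor, even over one symbol.

**Proposition 5.1.** *Let $\Sigma$ be any alphabet, and suppose $f(n)\le n^\varphi/2$ for all large $n$. If $|A(L)|\le1$ for all $L$, then no machine infers the regular languages with $A$ within length $f$.*

**Proof.** Fix a symbol $0\in\Sigma$ and a large integer $m$. Let $d$ be the least multiple of $m$ exceeding $(m+1)^\varphi/2$, and put $q=2d+1$. Define

$$K_1=\{0^t: t\not\equiv-1 \pmod m\},\qquad K_2=\{0^t\in K_1:t<d\}\cup\{0^{d+jq}:j\ge0\},$$

and let $L=K_1\cap K_2$. Then $\|K_1\|\le m+1$ and $\|K_2\|\le 3d+2$.

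The set $K_1-L$ is nonempty, and its strings are longer than $d>f(m+1)$. The shortest string of $K_2-L$ has length $d+(m-1)q=(2+o(1))md$. Since $\varphi-1=1/\varphi$, we have

$$f(3d+2)\le\big((3/2)^\varphi+o(1)\big)md,\qquad (3/2)^\varphi<1.93 .$$

So $T(K_i)\subseteq L\subsetneq K_i$ for $i=1,2$. By Lemma 2.3, $A(L)$ meets both of the disjoint sets $K_1-L$ and $K_2-L$. □

In this example, the large automaton checks a long block and the small one counts its repetitions. In the general construction, many small automata count repetitions, and any group of them of sufficient total size must also be able to check the block. They cannot afford separate states for the two tasks. The next section shows how one set of states can serve for both.

### 5.2. Sharing systems

Let $b\ge2$, and let $\mathcal H$ be a collection of nonempty subsets of $\{1,\ldots,b-1\}$. We write $c<I$ if $c$ is smaller than every element of the set $I$; this holds in particular when $I=\emptyset$.

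A *sharing system for $\mathcal H$* consists of finite sets $\Gamma$ and $\Lambda$, with $|\Gamma|\ge2$, and an equivalence relation $\equiv_I$ on $\Gamma\times\Lambda$ for each $I\subseteq\{1,\ldots,b-1\}$. We extend these relations to $\Gamma^D\times\Lambda^D$ position by position, and require the following.

(S1) The relation $\equiv_\emptyset$ is equality. For every $I$, $(\gamma,\lambda)\equiv_I(\gamma,\lambda')$ implies $\lambda=\lambda'$.

(S2) If $c<I$, then $\equiv_I$ implies $\equiv_{I\cup\{c\}}$.

(S3) Let $J\in\mathcal H$, with $c<I$ for all $c\in J$. Let $D\ge1$, $z,z'\in\Gamma^D$ and $d\in\Lambda^D$. Suppose that for each $c\in J$ some rearrangement $d^{(c)}$ of the string $d$ satisfies $(z',d^{(c)})\equiv_{I\cup\{c\}}(z,d)$. Then some rearrangement $d^*$ of $d$ satisfies $(z',d^*)\equiv_I(z,d)$.

[Note that in (S3) we necessarily have $d^*=d^{(c)}$ for every $c\in J$, by (S1) and (S2).]

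**Lemma 5.2.** *Let $1\le\eta\le s_1\le\cdots\le s_{b-1}\le N-\eta$ be integers, and let $\mathcal H$ consist of the sets $J$ with $\sum_{c\in J}s_c\ge N$. There are an integer $\beta\ge2$ and a sharing system for $\mathcal H$ such that $|\Gamma|=\beta^{N-\eta}$, $|\Lambda|=\beta^\eta$, and each $\equiv_I$ with $I\ne\emptyset$ has at most $\beta^{s_{\min I}+1}$ classes.*

**Proof.** Take disjoint sets of indeterminates $\Xi_0,\Xi_1,\ldots,\Xi_{b-1}$, of sizes $\eta,s_1,\ldots,s_{b-1}$, and further indeterminates $\rho_1,\ldots,\rho_{N-\eta}$. Let $F$ be the field of rational functions over $\mathbb Q$ in all of them. Let $V_s$ be the space of polynomials in $F[\tau]$ of degree less than $s$, and put

$$q_s=\prod_{i=1}^{s-\eta}(\tau-\rho_i)\qquad(\eta\le s\le N).$$

Write $s(\emptyset)=N$, and $s(I)=s_{\min I}$ for $I\neq\emptyset$.

We define $F$-linear maps $\pi_I:V_{N-\eta}\times V_\eta\to V_{s(I)}$. First let

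$$\pi_\emptyset(\gamma,\lambda)=\gamma\prod_{\xi\in\Xi_0}(\tau-\xi)+q_N\lambda .$$

This map is injective, because a zero value forces $\lambda$ to vanish on the $\eta$ points of $\Xi_0$. For $c<I$, let $\pi_{I\cup\{c\}}(\gamma,\lambda)$ be the unique $P\in V_{s_c}$ such that

$$\frac{P(\xi)}{q_{s_c}(\xi)}=\frac{\pi_I(\gamma,\lambda)(\xi)}{q_{s(I)}(\xi)}\qquad\text{for all }\xi\in\Xi_c. \tag{2}$$

By induction, $\pi_I(0,\lambda)=q_{s(I)}\lambda$ for every $I$. Declare two pairs $\equiv_I$-equivalent if they have the same image under $\pi_I$. Then (S1) and (S2) hold.

*Verification of (S3).* We apply maps to $D$-tuples coordinatewise, and write $\langle u,v\rangle=\sum_i u_iv_i$. Put $s=s(I)$, $q=q_s$ and $v=\pi_I(z-z',d)\in V_s^D$. By (2), the hypothesis of (S3) says that

$$v(\xi)=q(\xi)\,d^{(c)}(\xi)\qquad(c\in J,\ \xi\in\Xi_c). \tag{3}$$

If $I=\emptyset$, put $d^*=d$ and $\Xi^*=\Xi_0$. Otherwise choose $c_0\in J$, put $d^*=d^{(c_0)}$, and let $\Xi^*$ consist of $\eta$ points of $\Xi_{c_0}$. In both cases $v-qd^*$ vanishes on $\Xi^*$, so

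$$v=qd^*+rh,\qquad\text{where } r=\prod_{\xi\in\Xi^*}(\tau-\xi)\ \text{ and }\ h\in V_{s-\eta}^D .$$

It suffices to prove $h=0$, for then $\pi_I(z,d)=\pi_I(z',d^*)$.

Choose a set $\Xi'$ of $s$ points in $\bigcup_{c\in J}\Xi_c-\Xi^*$. This is possible because $\sum_{c\in J}s_c\ge N$, and $s+\eta\le N$ when $I\ne\emptyset$. Each $d^{(c)}$ is a rearrangement of $d^*$, so (3) gives

$$\langle v(\xi),v(\xi)\rangle=q(\xi)^2\langle d^*(\xi),d^*(\xi)\rangle\qquad(\xi\in\Xi').$$

Substituting $v=qd^*+rh$, we obtain

$$\langle d^*(\xi),h(\xi)\rangle=-\frac{r(\xi)}{2q(\xi)}\langle h(\xi),h(\xi)\rangle\qquad(\xi\in\Xi'). \tag{4}$$

The polynomial $\langle d^*,h\rangle$ has degree at most $s-2$. Put $g=\prod_{\xi\in\Xi'}(\tau-\xi)$, and compare the coefficients of $\tau^{s-1}$ in Lagrange's interpolation formula. This gives $\sum_{\xi\in\Xi'}\langle d^*(\xi),h(\xi)\rangle/g'(\xi)=0$, and so by (4)

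$$\sum_{\xi\in\Xi'}\frac{r(\xi)}{q(\xi)g'(\xi)}\,\langle h(\xi),h(\xi)\rangle=0. \tag{5}$$

Now embed $F$ in $\mathbb R$ by sending the indeterminates to algebraically independent reals. We are free to prescribe their order. Choose it so that the $s$ roots of $qr$ alternate with the $s$ points of $\Xi'$. Then $q(\xi)r(\xi)$ and $g'(\xi)$ both alternate in sign along $\Xi'$, so the coefficients in (5) are nonzero and have a common sign. Each $\langle h(\xi),h(\xi)\rangle$ is a sum of real squares. Hence $h$ vanishes at all $s$ points of $\Xi'$, and $h=0$. [The embedding depends on $I$ and $J$, but the relations do not.]

*Choice of $\Gamma$ and $\Lambda$.* Let $\nu$ be the number of indeterminates, and let $H$ be a large integer. Let $\Omega\subset F$ be the set of polynomials of degree less than $H$ in each indeterminate, with coefficients in $\{0,\ldots,H-1\}$. Put $\beta=|\Omega|=H^{H^\nu}$. Let $\Gamma\subset V_{N-\eta}$ and $\Lambda\subset V_\eta$ consist of the polynomials in $\tau$ with coefficients in $\Omega$.

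Each $\pi_I$ is given by $s(I)$ linear forms in the $N$ coefficients of its argument. After clearing denominators, the coefficients of these forms are integer polynomials that do not depend on $H$. So there is a constant $C$ such that each form takes at most $(2CH+1)^{(H+C)^\nu}$ values on $\Omega^N$. For large $H$, this is at most $\beta^{1+1/N}$. Thus $\equiv_I$ has at most $\beta^{s(I)+1}$ classes on $\Gamma\times\Lambda$. □

### 5.3. From sharing systems to languages

Assume $\{0,1\}\subseteq\Sigma$. Fix a sharing system for $\mathcal H$, an integer $D\ge1$, and the set $S\subseteq\Lambda^D$ of all rearrangements of some string. For $1\le a\le b$, fix integers

$$2\le Z_a\le|\Gamma|^D,\qquad 1\le Y_a<|S| .$$

Let $m_a$ be the largest number of classes of a relation $\equiv_I$ with $I\ne\emptyset$ and $\min I\le a$. Put

$$\ell_a=(1+\lceil\log_2|\Gamma|\rceil)\,D\,Z_a,\qquad R_a=13\,|\Gamma|\,b\,2^b\,(D+1)^{|\Lambda|+1}\,m_a^D .$$

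**Lemma 5.3.** *There are nonempty regular languages $L,K_1,\ldots,K_b$, with $L\subsetneq K_a$ for every $a$, such that:*

(a) $\|K_a\|\le\ell_a+2\sum_{c<a}Y_c\ell_c+R_a$;

(b) *every string of $K_a-L$ has length at least $Y_a\ell_a$;*

(c) *if $w\notin L$ and the set $J=\{a:w\in K_a\}$ has at least two elements, then $b\notin J$ and $J\notin\mathcal H$.*

**Proof.** We work over $\Gamma\cup\{\#\}$ and pass to binary at the end. Regard the strings of $\Gamma^D$ as *numerals* for $0,\ldots,|\Gamma|^D-1$, with the least significant digit first. Let the *block* $B_a$ be the concatenation of the numerals $0,1,\ldots,Z_a-1$. List $S$ as $e_0,e_1,\ldots$.

*Values of segments.* Define a partial function on $\Gamma^D\times S$ by

$$\mathrm{next}_a(z,d)=(z+1,d)\quad\text{if } z<Z_a-1,\qquad \mathrm{next}_a(Z_a-1,e_j)=(0,e_{j+1})\quad\text{if } j<Y_a .$$

Let $I\subseteq\{1,\ldots,a-1\}$, and let $x=z_1\cdots z_m$ be a concatenation of $m\geq 0$ numerals. The *$I$-run* on $x$ at level $a$ starts from $p_0=(0,e_0)$. At step $t$, it looks for $d\in S$ with $(z_t,d)\equiv_Ip_{t-1}$ and sets $p_t=\mathrm{next}_a(z_t,d)$. It fails if there is no such $d$ or if $\mathrm{next}_a(z_t,d)$ is undefined. We say that $x$ has *$I$-value* $j$, where $0\le j\le Y_a$, if the run does not fail and $(0,e_j)\equiv_Ip_m$. By (S1), the run and the value are unique.

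We use three properties of values at level $a$.

(V1) The only string with $\emptyset$-value $j$ is $B_a^j$. For $j>Y_a$, the string $B_a^j$ has no $I$-value for any $I$.

(V2) If $c<a$ and $c<I$, a string with $I$-value $j$ has $(I\cup\{c\})$-value $j$.

(V3) Let $J\in\mathcal H$, with $c<a$ and $c<I$ for all $c\in J$. If $x$ has an $(I\cup\{c\})$-value for every $c\in J$, then it has an $I$-value, and all these values are equal.

For (V1), the $\emptyset$-run forces the numerals to appear in cyclic order. On a power of $B_a$, every $I$-run follows the $\emptyset$-run by uniqueness, and so fails at the end of block $Y_a+1$. Property (V2) follows from (S2). For (V3), suppose that the $I$-run has reached $p_{t-1}$. By (S2), each $(I\cup\{c\})$-run has reached the same pair. By (S3) and the note after it, the $I$-run finds the same $d$ as all these runs, so it continues. A final application of (S3), with $z'=0$, gives the value.

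*The languages.* For $I\subseteq\{1,\ldots,a-1\}$, define $G_a(I)$ by downward induction on $a$. Put $G_{b+1}(I)=\{\varepsilon\}$. For $a\le b$, let $G_a(I)$ consist of the strings $x\#v$ such that, at level $a$, either

- $x$ has $I$-value $Y_a$ and $v\in G_{a+1}(I)$, or
- $x$ has an $I$-value less than $Y_a$ and $v\in G_{a+1}(I\cup\{a\})$.

All these languages are nonempty. Split a string at its first $\#$ and use (V2) and (V3). Downward induction on $a$ then gives

$$G_a(I)\subseteq G_a(I\cup\{c\}),\qquad \bigcap_{c\in J}G_a(I\cup\{c\})=G_a(I)\quad(J\in\mathcal H), \tag{6}$$

provided that each $c$ involved satisfies $c<a$ and $c<I$.

Put $u_0=\varepsilon$ and $u_a=u_{a-1}B_a^{Y_a}\#$, and define

$$E_c=u_{c-1}\{B_c^j:0\le j<Y_c\}\,\#\,G_{c+1}(\{c\}),$$

$$L=G_1(\emptyset),\qquad K_a=E_1\cup\cdots\cup E_{a-1}\ \cup\ u_{a-1}B_a^*\,\#\,G_{a+1}(\{a\}).$$

By (V1), for every $a$ we have

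$$L=E_1\cup\cdots\cup E_a\ \cup\ u_aG_{a+1}(\emptyset).$$

Hence $L\subseteq K_a$ by (6). The inclusion is proper, because $K_a$ allows more than $Y_a$ blocks after $u_{a-1}$. Moreover, every string of $K_a-L$ has the form

$$u_{a-1}B_a^j\,\#\,v\qquad\text{with } j\ge Y_a \text{ and } v\in G_{a+1}(\{a\}). \tag{7}$$

*Proof of (c).* Let $a=\max J$, and write $w$ in the form (7). Let $c\in J$ with $c<a$. Since $w$ begins with $u_c$ and lies in $K_c$, it lies in $u_cG_{c+1}(\{c\})$. For $c<i<a$, its $i$th segment $B_i^{Y_i}$ has $\{c\}$-value $Y_i$. It follows that $B_a^j\#v\in G_a(\{c\})$. By (V1) and (V2), we get $j=Y_a$ and $v\in G_{a+1}(\{c\})$.

Thus $w=u_av$, where $v$ lies in $G_{a+1}(\{c\})$ for every $c\in J$. Since $w\notin L$, we have $v\notin G_{a+1}(\emptyset)$. This is impossible if $a=b$, and it contradicts (6) if $J\in\mathcal H$.

*Encoding, and proof of (b).* Encode $\#$ by $1$, and the symbols of $\Gamma$ by distinct binary strings of length $1+\lceil\log_2|\Gamma|\rceil$ that begin with $0$. The encoding is injective on strings, so it preserves the proper inclusions and (c). The block $B_a$ now has length $\ell_a$, and (b) follows from (7).

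*Proof of (a).* We first describe an automaton over $\Gamma$ that follows the $I$-run at a level $i$. Between numerals, it stores the $D$ equivalence classes of the positions of the current pair $p_t$.

On reading a digit $\gamma$ of the next numeral $z$, it finds the unique $\lambda$ such that $(\gamma,\lambda)$ lies in the class stored for that position, and rejects if there is none. It replaces this class by the class of $(\gamma',\lambda)$, where $\gamma'$ is the corresponding digit of $z+1$ modulo $|\Gamma|^D$. It also keeps the position, a carry bit, the three-valued comparison of $z$ with $Z_i-1$ so far, and the number of occurrences of each $\lambda$.

At the end of the numeral, the counts show whether the string $d$ of these $\lambda$'s lies in $S$. The automaton rejects if $d\notin S$ or $z>Z_i-1$. If $z<Z_i-1$, it already stores the classes of $\mathrm{next}_i(z,d)$. If $z=Z_i-1$, then $z$ is known, so the stored classes determine $d$ by (S1). The automaton then moves directly to the classes of $\mathrm{next}_i(z,d)$, or rejects if this is undefined. Between numerals, the stored classes also determine the $I$-value, if any, and hence where to go on $\#$.

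If $I\neq\emptyset$ and $\min I\le a$, this automaton has at most $6D(D+1)^{|\Lambda|}m_a^D$ states. The binary encoding multiplies their number by at most $2|\Gamma|$. The languages $G_{c+1}(\{c\})$ with $c\le a$ involve only such sets $I$, and at most $b2^b$ pairs $(i,I)$. Including an accepting state and a dead state, $R_a$ states serve for all of them together.

To accept $K_a$, add for each $c<a$ a path of $Y_c\ell_c+1$ states spelling $B_c^{Y_c}$, and add a cycle of $\ell_a$ states spelling $B_a$. At the block boundaries, the transitions on $\#$ are those prescribed by the definition of $K_a$. This proves (a). □

### 5.4. Choice of parameters

**Proof of Theorem 3.1(b).** We may assume $\alpha>1$. Choose $\alpha'$ with $\alpha<\alpha'<\alpha_k$, so that $\kappa(\alpha')>k$. Put $\theta=1/\alpha'$, and let $b$ be the largest integer with $\theta^b>1-\theta$. Since $\alpha'<\varphi$, we have $b\ge2$. Put

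$$\omega_a=\theta^{\,b+1-a}\qquad(1\le a\le b+1).$$

The items for $\alpha'$ are then $\omega_1,\ldots,\omega_{b-1}$.

Choose $\delta>0$ with $(1-\delta)\alpha'>(1+\delta)\alpha$. Choose $N$ so large that $2/N\le\delta\omega_1$ and $\lceil\theta^2N\rceil\le\lfloor\theta N\rfloor$. Put

$$\eta=\lceil(1-\theta)N\rceil,\qquad s_a=\lceil\omega_aN\rceil\quad(1\le a<b).$$

Since $\omega_1>1-\theta$, these numbers satisfy the hypothesis of Lemma 5.2. Fix the resulting sharing system. Every set $J\subseteq\{1,\ldots,b-1\}$ with $\sum_{a\in J}\omega_a>1$ belongs to $\mathcal H$.

Now let $D\to\infty$, and put $X=\beta^{ND}$. Let $S$ be a largest rearrangement class in $\Lambda^D$, and put

$$Z_a=\big\lfloor X^{(1-\delta)\omega_a}\big\rfloor,\qquad Y_a=\big\lfloor X^{(1-\delta)(\omega_{a+1}-\omega_a)}\big\rfloor .$$

These choices are admissible for large $D$. Indeed, $\omega_a\le\theta$ and $\omega_{a+1}-\omega_a\le1-\theta$ for $a\le b$, while

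$$|\Gamma|^D\ge X^{\theta-1/N}\ge X^{(1-\delta)\theta},\qquad |S|\ge\frac{|\Lambda|^D}{(D+1)^{|\Lambda|}}\ge X^{1-\theta-o(1)} .$$

Take the languages of Lemma 5.3. We have $m_a^D\le X^{\omega_a+2/N}\le X^{(1+\delta)\omega_a}$. Also, $\ell_a$ and each $Y_c\ell_c$ with $c<a$ are at most $X^{\omega_a+o(1)}$. Hence

$$f(\|K_a\|)\le X^{(1+\delta)\alpha\omega_a+o(1)} .$$

On the other hand, every string of $K_a-L$ has length at least

$$Y_aZ_a=X^{(1-\delta)\alpha'\omega_a-o(1)} .$$

So for large $D$ we have $T(K_a)\subseteq L\subsetneq K_a$ for every $a$.

If some machine succeeded, $A(L)$ would meet every $K_a$ by Lemma 2.3. By Lemma 5.3(c), a string of $A(L)$ that lies in $K_b$ lies in no other $K_a$. For each of the other strings, the items $\omega_a$ of the languages $K_a$ containing it sum to at most 1. So the items can be packed into $|A(L)|-1$ bins. This gives $|A(L)|\ge\kappa(\alpha')>k$, a contradiction. □

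**Proof of Theorem 3.2(b).** Let $f(n)\le Cn$ for all $n$, where $C$ is a positive integer, and put $Y=4C$. Let $b$ be large, and choose a prime $p$ with $b\le p\le2b$.

Take $\Gamma=\mathbb F_p^2$ and $\Lambda=\{0,1\}$. Let $\equiv_\emptyset$ be equality. For $I\ne\emptyset$, let the $\equiv_I$-class of $((x,y),\lambda)$ be determined by the pair $(x+y\max I,\ \lambda)$. This is a sharing system for the collection $\mathcal H$ of all sets with at least two elements. Indeed, adding $c<I$ to a nonempty $I$ does not change the relation, and the values $x+cy$ for two different $c$ determine $(x,y)$. Each $m_a$ equals $2p$, so the numbers $R_a$ have a common value $R$.

Put

$$D=\lceil b\log_p(16Y)\rceil,\qquad Y_a=Y,\qquad Z_a=R\,(4Y)^{a-1},$$

and let $S$ consist of the strings with exactly one 1. As $b\to\infty$, we have $D\to\infty$, $D=o(b)$ and $p^D=(16Y)^{b+o(b)}$. Thus, for large $b$, we have $|S|=D>Y$ and

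$$Z_b\le p^D(8Y)^b\,2^{o(b)}\le p^{2D}=|\Gamma|^D .$$

So Lemma 5.3 applies.

It gives $\|K_a\|\le3\ell_a$, while the strings of $K_a-L$ have length at least $4C\ell_a>f(\|K_a\|)$. By part (c), the sets $K_a-L$ are pairwise disjoint. Lemma 2.3 therefore gives $|A(L)|\ge b$. Finally, $L=K_1\cap K_b$, so $\|L\|\le9\ell_b^2=2^{O(b)}$, with a constant depending only on $C$. Since $b$ can be arbitrarily large, the theorem follows. □

Theorems 3.1 and 3.2 measure the usefulness of negative data for regular languages over two or more symbols. With no negative fact, no length of positive data is sufficient. One selected fact brings the required length down to $\Theta(n^\varphi)$, a fixed number $k$ of facts brings it to exponent exactly $\alpha_k$, and logarithmically many facts achieve the linear length of a complete sample. For $k\ge2$, we have not determined whether the upper bound can be lowered by an unbounded factor $n^{o(1)}$, nor what the exponent is over a one-symbol alphabet.
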